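# Reversing the DAG in the Red-Blue Pebble Game with Partial Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial-computing red-blue pebble game (PRBP) of Papp, Sobczyk and Yzelman, a node absorbs its inputs one at a time, just as it serves its outputs one at a time. We ask whether this makes a DAG $G$ as easy to pebble as its transpose $G^T$, in which every edge is reversed. In the one-shot game it nearly does. With the same fast memory, the optimal I/O costs differ by a factor of at most $2$, and this factor is optimal for every memory size $r\ge3$.

With re-computation, the symmetry fails. We consider the smallest fast memory in which a DAG can be pebbled without saving intermediate values, with no limit on compute steps or on reloading sources. For $n$-node DAGs of arbitrary degree, the largest factor by which transposition can increase this memory is $n^{1/3}$, up to polylogarithmic factors. More generally, if $G$ needs memory at most $n^\alpha$ for a fixed $0<\alpha\le1$, then the worst case for $G^T$ is $n^\beta$ up to polylogarithmic factors, where $\beta=\min_{h\in\mathbb Z^+}\left(\frac1h+\frac{h-1}{2}\alpha\right)$. Our construction also gives a polynomial gap in the classical black pebble game, with in- and out-degrees at most $2$.

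## 1 Introduction

Many computations are limited by the size of fast memory and by the traffic between fast and slow memory. The red-blue pebble game (RBP) of Hong and Kung [6] describes both resources. A computation is a directed acyclic graph (DAG), red pebbles stand for values in a fast memory of size $r$, and blue pebbles stand for values in slow memory. The cost of a pebbling is its number of loads and saves.

RBP treats the two sides of a node differently: its inputs must be present together, while its outputs can be served at different times. Papp, Sobczyk and Yzelman [9] recently removed the first requirement for associative and commutative operations. In their game, PRBP, a compute step handles a single edge and needs red pebbles only on its two endpoints. A node of large in-degree then looks much like a node of large out-degree.

This suggests a question that has a trivial negative answer in RBP, already for a star. Let $G^T$ be the DAG obtained from $G$ by reversing every edge. *If $G$ can be pebbled cheaply in PRBP, does the same hold for $G^T$?*

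We first show that in the one-shot game, the answer is yes. Transposition changes the optimal I/O cost by a factor of at most $2$, and no smaller constant works.

Our main result concerns PRBP with re-computation, which [9] defines and proposes for further study. Let $\mathrm{mem}(G)$ be the smallest fast memory in which $G$ can be pebbled without saving any intermediate value. We allow arbitrary degrees, arbitrarily many compute steps, and repeated loads of the sources. For $n$-node DAGs, we prove that the worst-case ratio $\mathrm{mem}(G^T)/\mathrm{mem}(G)$ is
$$\Omega\left(n^{1/3}/\log^2 n\right)\quad\text{and}\quad O\left(n^{1/3}\log^3 n\right).$$
This is one point on a trade-off curve. When $\mathrm{mem}(G)\le k=n^\alpha$ for a fixed $\alpha>0$, the largest possible value of $\mathrm{mem}(G^T)$ is, up to polylogarithmic factors, the smallest of
$$n,\qquad n^{1/2}k^{1/2},\qquad n^{1/3}k,\qquad n^{1/4}k^{3/2},\qquad\dots$$
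We also give DAGs of size $2^{O(k^2)}$ where transposition raises the memory from $k$ to $2^{\Omega(k)}$.

The lower bound uses a composition of DAGs under which memory requirements add in one direction and multiply in the other. For the upper bound, we show that any DAG with a small memory requirement can be split, after deleting few nodes, into layers where every node has few ancestors. Up to a logarithmic factor, this property survives transposition.

## 2 Related Work

Partial computations were introduced into red-blue pebbling by Sobczyk [12]. We use the model of [9], which compares PRBP with RBP, adapts $S$-partitions to it, and proves hardness results. Transposition is not considered there.

In algebraic complexity, the transposition principle turns a linear program for a matrix into a program of nearly the same length for the transposed matrix; see Kaminski, Kirkpatrick and Bshouty [7]. Bostan, Lecerf and Schost [2] give a version that also preserves space. Our one-shot result applies their idea of running a program backwards. With re-computation, however, the backward program sends unfinished sums onward to other nodes. Linearity permits this, but PRBP does not.

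For the black pebble game, a logarithmic gap between a DAG and its transpose is classical. A complete binary tree directed towards the root needs $\Theta(\log n)$ pebbles [10], while its transpose needs two. We are not aware of a larger gap in the literature, or of an upper bound on the gap beyond those that follow from general bounds on pebbling numbers. Bilardi and De Stefani [1] use traversals of $G^T$ to derive lower bounds for $G$, which is a different use of the transpose. Nordström [8] surveys the area.

Some of our techniques have classical roots. Dividing the pebbles between an upper and a lower part of the DAG goes back to Hopcroft, Paul and Valiant [5], and deleting few nodes to obtain a shallow DAG goes back to Valiant [13]. Our lower bound tracks time intervals in which many pebbles stay on the DAG, as do Paul, Tarjan and Celoni [11] and Gilbert and Tarjan [4]. In particular, Lemma 6.4 is a simple dense analogue of their $\Omega(n/\log n)$ bounds.

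## 3 Pebbling With and Without Re-computation

In PRBP, a red pebble is *light* if slow memory holds the same value, and *dark* otherwise. Initially, the sources have blue pebbles and all edges are unmarked. At most $r$ red pebbles may be present at once. We call a node *complete* if it has a red pebble and all its in-edges are marked. The rules of [9] are as follows.

1. **Save:** turn a dark red pebble into a blue and a light red pebble.
2. **Load:** add a light red pebble to a node with a blue pebble.
3. **Partial compute:** choose an unmarked edge $(u,v)$ where $u$ is complete, and $v$ has a red pebble or no pebble. Mark the edge, and leave only a dark red pebble on $v$.
4. **Delete:** remove a light red pebble, or remove the dark red pebble of a non-sink whose out-edges are all marked.

The game ends when the final value of every sink has been saved. In this *one-shot* game, we assume that there are no isolated nodes, and write $\mathrm{OPT}(G)$ for the minimum number of loads and saves. The *trivial cost* is the number of sources plus the number of sinks.

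For *re-computation*, we add the rule from [9, Appendix B.1].

5. **Clear:** remove all pebbles from a node that is neither a source nor a sink, and unmark its in-edges.

In this variant, we require that dark red pebbles are discarded by clearing, so that marks never outlive the value they describe.

**Definition 3.1.** A pebbling with re-computation is *spill-free* if it saves only complete sinks. We write $\mathrm{mem}(G)$ for the smallest $r$ that allows a spill-free pebbling of $G$.

Equivalently, we can pebble a source at any time, perform partial compute steps, and remove any pebble while unmarking the in-edges of its node. Every node must be complete at some time. This description also covers isolated nodes, and hence all induced subgraphs. If $G$ has a single source, then $\mathrm{mem}(G)+1$ red pebbles suffice for the trivial I/O cost.

Every node counts as its own ancestor and descendant. A node set is *closed* if it contains all in-neighbors of its nodes. A *layering* is an ordered partition of the nodes, possibly with empty parts, such that no edge leads from a later part to an earlier one. Logarithms are in base $2$.

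**Lemma 3.2.** *For every DAG $G$:*

1. *if $A$ is closed, then $\mathrm{mem}(G)\le \mathrm{mem}(G[A])+\mathrm{mem}(G-A)$;*
2. *for any node set $X$, we have $\mathrm{mem}(G)\le |X|+\mathrm{mem}(G-X)$;*
3. *$\mathrm{mem}(G)\le\max_v \mathrm{mem}(G[A_v])$, where $A_v$ is the set of ancestors of $v$.*

*Proof.* For (1), pebble $G[A]$, remove its pebbles, and then follow a pebbling of $G-A$. Whenever this places a pebble on a node $v$, mark the edges from $A$ to $v$ one by one. For each such edge, rerun the pebbling of $G[A]$ until the tail is complete, and remove the pebbles from $A$ afterwards.

For (2), note that any $u\notin X$ can be completed in $G-X$ with $\mathrm{mem}(G-X)$ pebbles, using only ancestors of $u$. The same moves work in $G$ if all ancestors of $u$ in $X$ are complete, since edges from $X$ can be marked as soon as their head is pebbled. We therefore complete the nodes in topological order, and never remove a pebble from $X$. To complete a node of $X$, we compute and aggregate its in-neighbors one at a time.

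For (3), pebble the closed sets $A_v$ one after another. ∎

## 4 Transposition in the one-shot game

We begin with the setting where the symmetry holds. Note that $G$ and $G^T$ have the same trivial cost.

**Theorem 4.1.** *Let $G$ have trivial cost $t$. In one-shot PRBP with any $r\ge2$,*
$$\mathrm{OPT}(G^T)-t\ \le\ 2\,(\mathrm{OPT}(G)-t).$$

*Proof.* A *schedule* consists of an ordering $e_1,\dots,e_m$ of the edges and node sets $R_1,\dots,R_m$ of size at most $r$. A *run* of a node $v$ is a maximal interval of indices $i$ with $v\in R_i$. We require that

- the in-edges of every node precede its out-edges;
- $R_i$ contains both endpoints of $e_i$;
- every run of $v$ begins and ends with an edge incident to $v$.

Let $J$ be the total number of runs minus the number of nodes, and let $J(G)$ be its minimum over all schedules. A schedule of $G$ read backwards is a schedule of $G^T$, so $J(G)=J(G^T)$. It suffices to show that
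$$t+J(G)\le\mathrm{OPT}(G)\le t+2J(G).$$

Given a pebbling, order the edges as they are marked, and let $R_i$ be the red nodes just after $e_i$ is marked. Trim each run to its first and last incident edge, dropping runs that have none. This gives a schedule. Between two runs, a node loses its red pebble while its value is still needed, so it must be loaded again. Sources also need an initial load, and sinks need a save. The cost is thus at least $t+J$.

Conversely, given a schedule, load each node at the start of each run, except for the first run of a non-source. At the end of a run, save the node if it is dark and either has a later run or is a sink. Then delete its red pebble. Performing deletions before loads keeps us within capacity, and the cost is at most $t+2J$. ∎

The factor $2$ arises because evicting a source costs one later load, whereas evicting an unfinished sink costs a save and a load. In general, a different schedule cannot avoid this.

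**Proposition 4.2.** *For every $r\ge3$ and $\varepsilon>0$, there is a DAG with $\mathrm{OPT}(G^T)\ge(2-\varepsilon)\,\mathrm{OPT}(G)$.*

The proof is in Appendix A.1.

## 5 Transposition with re-computation

Let $f(k,n)$ be the largest value of $\mathrm{mem}(G^T)$ over DAGs $G$ with at most $n$ nodes and $\mathrm{mem}(G)\le k$. We write
$$\lambda=3+\log n,\qquad B(k,n)=\inf_{h\in\mathbb Z^+} n^{1/h}k^{(h-1)/2}.$$

**Theorem 5.1.** *For all integers $1\le k\le n$ and $h\ge1$,*
$$f(k,n)\ \le\ 8h\lambda\cdot n^{1/h}\,(16\lambda^2k)^{(h-1)/2}.$$
*If also $k\ge8\lambda$, then*
$$f(k,n)\ \ge\ \frac{1}{24\lambda}\,B\!\left(\frac{k}{8\lambda},\,n\right).$$

We prove the lower bound in Section 6 and the upper bound in Section 7.

**Corollary 5.2.**

1. *Over DAGs with at most $n$ nodes, the maximum of $\mathrm{mem}(G^T)/\mathrm{mem}(G)$ is $\Omega(n^{1/3}/\log^2n)$ and $O(n^{1/3}\log^3n)$.*
2. *For fixed $0<\alpha\le1$, the value $f(\lfloor n^\alpha\rfloor,n)$ is within a factor $(\log n)^{O_\alpha(1)}$ of $n^\beta$, where $\beta=\min_{h\in\mathbb Z^+}\left(\frac1h+\frac{h-1}2\alpha\right)$.*
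3. *If $\log k=\omega(\log\log n)$ and $\log k=o(\log n)$, then $\log f(k,n)=(1+o(1))\sqrt{2\log n\log k}$.*

*Proof.* For (1), use $h=3$ in the upper bound. In the lower bound, take $k=\lceil8\lambda n^{1/3}\rceil$, and note that $B(n^{1/3},n)=n^{2/3}$.

For (2), only values of $h$ bounded in terms of $\alpha$ matter, since for larger $h$ the terms exceed $n$.

For (3), optimizing over $h$ gives $\log B(k,n)=\sqrt{2\log n\log k}+O(\log k)$, with $h\le\lambda$. In this range, the powers of $\lambda$ only affect lower-order terms. ∎

## 6 DAGs that are hard to reverse

### 6.1 Traces

Both halves of the proof use a relaxation of pebbling that only records which nodes are present at each time.

**Definition 6.1.** Let $C_0,\dots,C_T$ be node sets with $C_0=C_T=\emptyset$. A node $v$ *occurs* at time $t$ if $v\in C_t$, and a *run* of $v$ is a maximal interval of such times. The sequence is a *trace* of $G$ if

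- every node occurs, and
- for every run $[p,q]$ of a node $v$, every in-neighbor of $v$ occurs in $[p-1,q+1]$.

Its *width* is $\max_t|C_t|$. We write $w(G)$ for the minimum width of a trace of $G$.

**Lemma 6.2.** *We have $w(G)\le\mathrm{mem}(G)$. More generally, any pebbling with re-computation and $r$ red pebbles saves at least $w(G)-r$ distinct nodes.*

*Proof.* Let $X$ be the set of nodes that are saved, ignoring saves of complete sinks. We may assume that complete sinks are never reloaded. Record the red nodes outside $X$ after every move, and erase the runs in which a node never becomes complete.

In each remaining run of $v$, every in-edge $(u,v)$ is marked at a time when $u$ is complete. Also, every node is complete at some time. Adding $X$ to all the sets and padding with empty sets therefore gives a trace of width at most $r+|X|$. In a spill-free pebbling, $X=\emptyset$. ∎

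**Lemma 6.3.** *Let $C_0,\dots,C_T$ be a trace of $G$.*

1. *If all nodes of $S$ occur in $[p,q]$, but none at time $p$ or $q$, then $(C_t\cap S)_{p\le t\le q}$ is a trace of $G[S]$. In particular, $w(G[S])\le w(G)$ for every $S$.*
2. *If a set $I$ of times contains $0$ and $T$ and meets every run, then $(C_t)_{t\in I}$ is a trace of $G$.*

*Proof.* In (1), every run of the new sequence is also a run of the old one, and it lies strictly between $p$ and $q$.

In (2), every node still occurs. Consider a run of $v$ in the new sequence, and let $p,q\in I$ be the times just before and after it. The node $v$ has an original run strictly between $p$ and $q$, so each in-neighbor $u$ has a run that meets $[p,q]$. This run either lies inside $[p,q]$, or contains $p$ or $q$. In both cases, $u$ occurs at a time in $I\cap[p,q]$. ∎

Let $K_D$ be the complete DAG on the nodes $1,\dots,D$, with an edge $(i,j)$ whenever $i<j$.

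**Lemma 6.4.** *If $\kappa\ge2$ is a power of $2$ and $D=2\kappa\log\kappa$, then $w(K_D)\ge\kappa$.*

*Proof.* Let $N_j$ be the largest size of a complete DAG with a trace of width at most $2^j-1$, so $N_0=0$. For $j\ge1$, consider such a trace, and let $k=2^j-1$. Let $A$ be the first $N_{j-1}+2k+1$ nodes (or all nodes, if there are fewer), and let $Y$ be the rest.

Take any run $[p,q]$ of a node in $Y$. All of $A$ occurs in $[p-1,q+1]$, and at most $2k$ nodes occur at the two endpoints. Apply Lemma 6.3(1) to the other nodes of $A$, of which there are more than $N_{j-1}$. It follows that at some time in $[p,q]$, at least $2^{j-1}$ nodes of $A$ occur, and hence at most $2^{j-1}-1$ nodes of $Y$.

Thus the times with at most $2^{j-1}-1$ nodes of $Y$ meet every run in the trace restricted to $Y$. Lemma 6.3(2) gives $|Y|\le N_{j-1}$. Therefore $N_j\le2N_{j-1}+2^{j+1}-1$, and by induction $N_j<j\,2^{j+1}$ for $j\ge1$. ∎

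### 6.2 An asymmetric composition

Let $H$ be a DAG with a single sink. We define $H[D,b]$ as follows.

- Take $D$ layers, each consisting of $2b$ disjoint copies of $H$.
- Draw an edge from the sink of every copy to every node in every later layer.
- Add a new sink $o$, with an edge from the sink of every copy.

Intuitively, working on one copy requires the sinks of the earlier layers again and again. We must either store many of these sinks, or re-compute them while the copy holds many pebbles. In the transpose, a copy receives all its outside input through a single node, so the two tasks can be separated.

For a DAG $G$ with a single source, let $\mathrm{mem}^*(G)$ be the number of red pebbles needed for a spill-free pebbling that keeps a pebble on the source throughout.

**Lemma 6.5.** *We have $\mathrm{mem}^*(H[D,b]^T)\le \mathrm{mem}^*(H^T)+D$.*

*Proof.* Let $a=\mathrm{mem}^*(H^T)$, and keep a pebble on the source $o$. We show by induction on $i$ that any node $v$ in layer $D-i$ can be completed with $a+i$ further pebbles.

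Let $s$ be the source of the copy of $H^T$ containing $v$. No other node of the copy has in-edges from outside it. First mark $(o,s)$. The other in-neighbors of $s$ lie in layers $D-i+1,\dots,D$. Compute these one at a time, aggregate each into $s$, and remove its pebbles. Including $s$, this uses at most $1+(a+i-1)$ pebbles. Finally, keep $s$ and complete $v$ within its copy, with $a$ pebbles on the copy.

As $i\le D-1$, the total including $o$ is at most $a+D$. ∎

**Lemma 6.6.** *If $w(H)\ge b\ge1$, then $w(H[D,b])\ge b\cdot w(K_D)$.*

*Proof.* Fix a trace of $H[D,b]$. Call a time *$\ell$-heavy* if at least $b$ nodes of layer $\ell$ occur at that time, and *$\ell$-light* otherwise. An *$\ell$-block* is a maximal interval of $\ell$-heavy times that contains an entire run of some node of layer $\ell$.

*Claim.* If the sinks of all copies in layer $\ell$ occur in $[p,q]$, then some $\ell$-block meets $[p,q]$.

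Let $p'\le p$ and $q'\ge q$ be the nearest $\ell$-light times. At most $2b-2$ nodes of the layer occur at these two times, so some copy $Q$ has no node occurring at either. The sink of $Q$ occurs in $[p',q']$. Following edges backwards from it and using Definition 6.1, so does every node of $Q$. By Lemma 6.3(1), we obtain a trace of $Q$ on $[p',q']$.

If every run of this trace contained an $\ell$-light time, then Lemma 6.3(2) would give $w(H)<b$. Hence some run consists of $\ell$-heavy times only, and it lies in an $\ell$-block strictly between $p'$ and $q'$. All times in $(p',p]$ and in $[q,q')$ are $\ell$-heavy, so by maximality this block meets $[p,q]$. This proves the claim.

Now let $C'_t$ be the set of layers $\ell$ for which $t$ lies in an $\ell$-block. We show that this is a trace of $K_D$. Applying the claim to $[0,T]$ shows that every layer occurs. A run $[p,q]$ of $\ell$ is an $\ell$-block, so it contains a run of a node of layer $\ell$. Hence for every $\ell'<\ell$, all sinks of the copies in layer $\ell'$ occur in $[p-1,q+1]$. By the claim, an $\ell'$-block meets this interval, as required.

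Some time is therefore heavy for at least $w(K_D)$ layers. ∎

### 6.3 Iterating the composition

Let $\kappa_1,\dots,\kappa_h\ge2$ be powers of $2$. Set $b_0=1$, $b_i=\kappa_1\cdots\kappa_i$ and $D_i=2\kappa_i\log\kappa_i$. Let $H_0$ be a single node, and let
$$H_i=H_{i-1}[D_i,b_{i-1}].$$
We obtain $G$ from $H_h^T$ by adding one node with in-edges from all the sinks. Thus $G$ has one source and one sink. The new node needs one extra pebble, so Lemmas 6.3–6.6 give
$$\mathrm{mem}^*(G)\le2+\sum_{i=1}^hD_i,\qquad w(G^T)\ge b_h. \tag{1}$$
The numbers of nodes satisfy
$$|H_i|=2b_{i-1}D_i\,|H_{i-1}|+1\ \le\ 6b_i\log\kappa_i\cdot|H_{i-1}|. \tag{2}$$

Choosing $\kappa_i=2$ for all $i$ already gives an exponential gap.

**Proposition 6.7.** *For every $h\ge1$, there is a DAG on $2^{O(h^2)}$ nodes with $\mathrm{mem}(G)\le4h+2$ and $\mathrm{mem}(G^T)\ge2^h$.*

*Proof of the lower bound in Theorem 5.1.* Let $\kappa$ be the largest power of $2$ that is at most $k/(4\lambda)$. Then $\kappa\ge2$ and $\kappa>k/(8\lambda)$. Write $B=B(\kappa,n)$. As $B(\cdot,n)$ is non-decreasing, it suffices to show that $f(k,n)\ge B/(24\lambda)$. This is trivial if $B<24\lambda$.

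Otherwise, let $b\ge2$ be the largest power of $2$ that is at most $B/(12\lambda)$. Choose $h$ with $\kappa^{h-1}<b\le\kappa^h$, and set
$$\kappa_1=b/\kappa^{h-1},\qquad \kappa_2=\dots=\kappa_h=\kappa.$$
Then $b_i=b/\kappa^{h-i}$. By (2) and the definition of $B$,
$$|H_h|\le\frac{(6\lambda b)^h}{\kappa^{h(h-1)/2}}\le\frac{(B/2)^h}{\kappa^{h(h-1)/2}}\le\frac n2 ,$$
so $G$ has at most $n$ nodes.

Since $\kappa^h<b\kappa\le n^2$, (1) gives
$$\mathrm{mem}^*(G)\le2+2h\kappa\log\kappa\le2+4\kappa\log n\le k.$$
Finally, $\mathrm{mem}(G^T)\ge w(G^T)\ge b>B/(24\lambda)$. ∎

The same DAGs also separate the I/O costs. With $k=\lceil8\lambda n^{1/3}\rceil$ red pebbles, $G$ can be pebbled with one load and one save. Here $b=\Omega(n^{2/3}/\log n)$, and by Lemma 6.2, pebbling $G^T$ takes at least $b/2$ saves even with $b/2$ red pebbles.

## 7 Pebbling the transposed DAG

We now show that no DAG is much harder to reverse than those of Section 6. We first extract a decomposition from a trace of $G$, and then pebble $G^T$ using only this decomposition.

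### 7.1 Tours

The induction needs a coarser version of traces, where a single step can process many nodes.

**Definition 7.1.** A *$(k,g)$-tour* of $G$ is a sequence $C_0,Z_1,C_1,\dots,Z_T,C_T$ of node sets. We call the $C_t$ *checkpoints* and the $Z_t$ *bags*, and write $Z[p,q]=Z_p\cup\dots\cup Z_q$. We require that

1. $C_0=C_T=\emptyset$, $\;C_{t-1}\cup C_t\subseteq Z_t$, and every node lies in a bag;
2. $|C_t|\le k$ and $|Z_t|\le g$, where $k$ and $g$ need not be integers;
3. for all $p\le q$, every node of $Z[p,q]\setminus(C_{p-1}\cup C_q)$ has all its in-neighbors in $Z[p,q]$.

A trace of width $k$ gives a $(k,2k)$-tour, by setting $Z_t=C_{t-1}\cup C_t$. We also use the following observations.

- **(a)** Intersecting all sets with $S$ gives a tour of $G[S]$. Dropping a checkpoint and merging its two bags preserves conditions 1 and 3.
- **(b)** If $C_{p-1}\cup C_q\subseteq X$, then $Z[p,q]\setminus X$ is closed in $G-X$. For any subset $S$ of this set, intersecting $C_{p-1},Z_p,\dots,Z_q,C_q$ with $S$ gives a tour of $G[S]$.
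- **(c)** Concatenating $(k,g)$-tours of closed sets gives a $(k,g)$-tour of their union. To check condition 3, split the interval at the empty checkpoints between the tours.

Call a node set $S$ *$\gamma$-shallow* if every node of $G[S]$ has at most $\gamma$ ancestors in $G[S]$. The key step replaces one tour by two tours with half the parameters.

**Lemma 7.2.** *Let $G$ have $m$ nodes and a $(k,g)$-tour. After deleting at most $4km/g$ nodes, $G$ has a layering into five parts. Two of them have $(k/2,g/2)$-tours, two are $g$-shallow, and one is $2g$-shallow.*

*Proof.* We first halve the checkpoints, and then the bags.

*Halving the checkpoints.* We select intervals of the tour one by one. Let $W$ be the set of nodes not yet contained in a bag of any selected interval. Call a checkpoint *crowded* if it has more than $k/2$ nodes in the current set $W$.

Suppose that there is an interval $[p,q]$ such that $C_p,\dots,C_{q-1}$ are all crowded and $|Z[p,q]\cap W|>g$. Select an inclusion-minimal one. Since a bag has at most $g$ nodes, it satisfies $|Z[p,q]\cap W|\le2g$. If this is the $i$-th selection, write
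$$U_i=Z[p,q],\qquad N_i=U_i\cap W,\qquad O_i=U_i\setminus W$$
for its nodes, its new nodes and its old nodes. Add $C_{p-1}\cup C_q$ to the set $X$ of deleted nodes, and remove $U_i$ from $W$. Repeat while such an interval exists. There are at most $m/g$ selections, so in the end $|X|\le2km/g$.

With the final sets $X$ and $W$, define
$$A=\bigcup_iO_i\setminus X,\qquad F=\bigcup_iU_i\setminus(X\cup A),\qquad Y=W.$$
By (b), each $U_i\setminus X$ is closed in $G-X$. So is
$$O_i\setminus X=(U_i\setminus X)\cap\bigcup_{j<i}(U_j\setminus X).$$
Hence $A$ and $A\cup F$ are closed, and $(A,F,Y)$ is a layering of $G-X$. We examine its three parts.

The inner checkpoints of the $i$-th interval were crowded when it was selected, so each has fewer than $k/2$ nodes in $O_i$. By (b), the set $O_i\setminus X$ has a $(k/2,g)$-tour. By (c), so does $A$.

Every node of $F$ lies in some $N_i$, and its ancestors in $G-X$ lie in $U_i\setminus X$. As $O_i\setminus X\subseteq A$, its ancestors within $F$ lie in $N_i$. Thus $F$ is $2g$-shallow.

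For $Y$, intersect the original tour with $Y$ and drop all crowded checkpoints. Each merged bag has at most $g$ nodes, since otherwise we could select another interval. Thus $Y$ has a $(k/2,g)$-tour.

*Halving the bags.* Let $S$ be either $A$ or $Y$, with its $(k/2,g)$-tour. While some bag has more than $g/2$ nodes outside all previously selected bags, select it and delete the nodes of its two checkpoints. There are at most $2|S|/g$ selections, and each deletes at most $k$ nodes.

By (b), the surviving nodes of each selected bag form a closed set of size at most $g$ in what remains of $G[S]$. Their union $F_S$ is therefore closed and $g$-shallow. By (a), the set $S'$ of nodes outside all selected bags has a $(k/2,g/2)$-tour.

This step deletes at most $2km/g$ nodes from $A$ and $Y$ together. The required layering is $(F_A,A',F,F_Y,Y')$. ∎

**Lemma 7.3.** *Let $G$ have $m$ nodes, let $K\ge w(G)$ be a power of $2$, and let $L\ge2$ be an integer. After deleting at most $4(\log K+1)\,m/L$ nodes, $G$ has a layering whose $j$-th part is $\gamma_j$-shallow, where each $2\gamma_j/L$ is a positive integer and*
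$$\sum_j\gamma_j\le(4\log K+5)\,KL.$$

*Proof.* The DAG has a $(K,KL)$-tour. Apply Lemma 7.2 recursively to the parts that have tours, at depths $i=0,\dots,\log K$.

At depth $i$, we process $2^i$ disjoint node sets with $(K/2^i,KL/2^i)$-tours. Together, they lose at most $4m/L$ nodes to deletion. They produce shallow parts whose parameters sum to $4KL$.

At the end, we have $2K$ parts with $(1/2,L/2)$-tours. Their checkpoints are empty, so their bags are closed, and each of these parts is $(L/2)$-shallow. They add $KL$ to the sum. ∎

### 7.2 From few ancestors to few descendants

Fix $k\le n$. For $m\le n$, let $\varphi(m)$ be the maximum of $\mathrm{mem}(G^T)$ over DAGs with at most $m$ nodes and $w(G)\le k$. This class is closed under taking induced subgraphs, and $f(k,n)\le\varphi(n)$ by Lemma 6.2.

**Lemma 7.4.** *For integers $2\le L\le m\le n$,*
$$\varphi(m)\le\frac{4\lambda m}{L}+16\lambda^2k\cdot\varphi(L).$$

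*Proof.* Take $G$ in this class, and apply Lemma 7.3 with $k\le K<2k$. Consider a $\gamma$-shallow part $S$. Counting ancestor–descendant pairs shows that the average number of descendants in $G[S]$ is at most $\gamma$. Hence fewer than half of its nodes have more than $2\gamma$ descendants.

These nodes form a closed subset of $S$, which is again $\gamma$-shallow. Repeating the argument on it gives a layering of $S$ into at most $\lambda$ sets $S'$, where every node has at most $2\gamma$ descendants within its own set.

In $G[S']^T$, the ancestors of any node thus form a set of size at most $2\gamma$. Split this set along a topological order into $2\gamma/L$ pieces of size at most $L$. Parts (1) and (3) of Lemma 3.2 give
$$\mathrm{mem}(G[S']^T)\le\frac{2\gamma}{L}\,\varphi(L).$$

A layering read backwards is a layering of the transpose. Summing over all sets $S'$ with Lemma 3.2(1), and restoring the deleted nodes with Lemma 3.2(2), we get
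$$\mathrm{mem}(G^T)\le\frac{4(\log K+1)\,m}{L}+2\lambda\,(4\log K+5)\,K\cdot\varphi(L).$$
The claim follows from $K<2k$ and $\log K\le\lambda-2$. ∎

*Proof of the upper bound in Theorem 5.1.* Let $M=16\lambda^2k$ and $u_h(m)=m^{1/h}M^{(h-1)/2}$. We show by induction on $h$ that $\varphi(m)\le8h\lambda\,u_h(m)$ for all $m\le n$. For $h=1$, this follows from $\varphi(m)\le m$.

For $h\ge2$, let $u=u_h(m)$. If $m<2u$, then $\varphi(m)\le m$ again suffices. Otherwise, take $L=\lfloor m/u\rfloor$, so that $2\le L\le m$ and $m/L\le2u$. Moreover,
$$M\,u_{h-1}(L)\le M\,u_{h-1}(m/u)=\left(\frac{m\,M^{h(h-1)/2}}{u}\right)^{1/(h-1)}=u.$$
Lemma 7.4 and the induction hypothesis give $\varphi(m)\le8\lambda u+8(h-1)\lambda u$. ∎

## 8 Conclusion and discussion

Partial computations make one-shot pebbling symmetric under transposition, up to a tight factor of $2$ in I/O cost. Re-computation breaks this symmetry. Theorem 5.1 determines the worst-case effect on spill-free memory up to polylogarithmic factors whenever $k=n^{\Omega(1)}$.

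### 8.1 The classical black pebble game

In the black pebble game, a node can be pebbled when all its in-neighbors have pebbles, and pebbles can be removed at any time. Let $\mathrm{peb}(G)$ be the number of pebbles needed to reach every sink. A polynomial gap remains in this game, even with small degrees.

**Proposition 8.1.** *Among DAGs with in- and out-degrees at most $2$:*

1. *there are arbitrarily large $N$-node DAGs with $\mathrm{peb}(G^T)/\mathrm{peb}(G)=\Omega(N^{1/6}/\log^2N)$;*
2. *for every $h\ge1$, there is a DAG with $\mathrm{peb}(G)\le4h+4$ and $\mathrm{peb}(G^T)\ge2^h$.*

The proof is in Appendix A.2. We do not claim that the exponent $1/6$ is optimal.

### 8.2 Remarks and future directions

Compute steps are free in PRBP, and the pebblings of Sections 6 and 7 can be exponentially long. It would be interesting to know the largest gap when $G$ must be pebbled in polynomially many steps. The exact logarithmic factors in Corollary 5.2 also remain open, as does the growth of $f(k,n)$ for constant or polylogarithmic $k$.

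## A Further proof details

### A.1 Proof of Proposition 4.2

Regular graphs of every degree $N\ge3$ and arbitrarily large girth exist [3], and taking the bipartite double cover does not decrease the girth. Let $\Gamma$ be an $N$-regular bipartite graph with girth greater than $N+r$, and let $m$ be its number of edges.

To obtain $G$, make every left vertex a source, and replace every right vertex by a *group* of $r-1$ sinks with the same neighbors. Keeping one group at a time in fast memory and loading its neighbors one by one gives
$$\mathrm{OPT}(G)\le m+(r-1)\,m/N.$$

In $G^T$, the groups consist of sources. Take any pebbling of $G^T$, and form its schedule as in Theorem 4.1. Let $x$ and $y$ be the numbers of runs of sources and of sinks. Each source run needs a load. Each sink run needs a save, and also a load unless it is the first run of that sink. The cost is therefore at least $x+2y-m/N$.

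At most two runs begin at any step. We can hence split the schedule into at most $(x+y)/(N-1)+1$ segments, with at most $N$ runs beginning in each. Consider a segment in which $x'$ source runs and $y'$ sink runs begin. At most $N+r$ nodes are present during it, so the corresponding vertices of $\Gamma$ induce a forest.

For each group $a$ that is not isolated in this forest, let $d_a$ be its degree there, and let $c_a\le r-1$ be the number of its sources present. Since we have a forest, $\sum_a(d_a-1)$ is at most the number of sinks present. The number of edges marked in the segment is thus at most
$$\sum_ac_ad_a\le\sum_ac_a+(r-1)\sum_a(d_a-1)\le(x'+r)+(r-1)(y'+r).$$
For $r\ge3$, this is at most $\frac{r-1}2(x'+2y')+r^2$. Summing over the segments gives
$$(r-1)\,m\le\left(\frac{r-1}2+\frac{r^2}{N-1}\right)(x+2y)+r^2.$$
As $N\to\infty$ with $r$ fixed, we obtain $\mathrm{OPT}(G^T)\ge(2-o(1))\,m$ and $\mathrm{OPT}(G)\le(1+o(1))\,m$. ∎

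### A.2 Proof of Proposition 8.1

Let $G$ be a DAG from Section 6.3 with at most $n$ nodes, and let $k$ be the bound on $\mathrm{mem}^*(G)$ in (1). We can choose the pebbling of Lemma 6.5 so that each node aggregates its inputs in the same order every time it is computed.

Form $\widehat G$ by replacing each node $v$ with a directed path that has one node per edge incident to $v$. The in-edges come first, in aggregation order, followed by the out-edges. Each edge $(u,v)$ of $G$ then joins its node on the path of $u$ to its node on the path of $v$. The DAG $\widehat G$ has $N\le n^2$ nodes, and in- and out-degrees at most $2$.

We simulate the pebbling of $G$ with one black pebble for each red one. It sits at the most recently marked in-edge of the node, or at the start of the path in the case of the source. To mark $(u,v)$, use two extra pebbles to walk along the path of $u$, and then advance or place the pebble of $v$. Hence $\mathrm{peb}(\widehat G)\le k+2$.

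The DAG $\widehat G^T$ arises from $G^T$ by the same kind of replacement. Given a black pebbling of it, let $C_t$ be the set of nodes of $G^T$ whose paths carry a pebble at time $t$. For each non-source of $G^T$, erase the runs in which the node of its last in-edge is never pebbled. Every node keeps at least one run, since every node of $\widehat G^T$ is pebbled at some time.

In a remaining run of $v$, the path of $v$ starts out empty, so the node of each in-edge $(u,v)$ is pebbled during the run. At that moment, an out-edge node on the path of $u$ has a pebble, so $u$ is also in a remaining run. We thus obtain a trace of $G^T$, and
$$\mathrm{peb}(\widehat G^T)\ge w(G^T)\ge b_h.$$
The parameters used for Corollary 5.2(1) and Proposition 6.7 now give the two statements. ∎
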